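# How narrow can uplift bounds be? Sharp lower bounds on the span under noisy features

Claude

*Autonomous unpublished manuscript*

## Abstract

The uplift bounds of Verhelst, Mercier, Shrestha and Bontempi restrict the probability of counterfactuals, and they tighten as the features become more informative. This paper determines how far they can tighten when the features measure Gaussian causes with reliability $\rho$. The number of causes and their effect on the outcomes are arbitrary. First, for outcome rates with $S_0+S_1\le 1/2$, we show that the smallest possible span equals the Gaussian copula of correlation $1-2\rho$, evaluated at $(S_0,S_1)$, if and only if $\rho\le1/2$. Then, for all outcome rates, we show that the smallest span has exact order $(1-\rho)^{3/2}\exp(-w^2/(8(1-\rho)))$, where $w$ solves a one-dimensional packing problem. The proof rests on a winding argument that holds in every dimension. Both results extend to many weak binary causes, giving a sharp two-function version of the "It Ain't Over Till It's Over" theorem.

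## 1 Introduction

A counterfactual probability describes how one individual would respond to two different treatments. In churn prevention, let $Y_1$ and $Y_0$ indicate whether a customer leaves with and without a marketing action. There are four categories of customers:

- *Sure thing*, $(Y_0,Y_1)=(0,0)$, with probability $\alpha$.
- *Persuadable*, $(1,0)$, with probability $\beta$.
- *Do-not-disturb*, $(0,1)$, with probability $\gamma$.
- *Lost cause*, $(1,1)$, with probability $\delta$.

An experiment reveals one outcome per customer, so in general these probabilities can only be bounded. Verhelst et al. (2022) bound them with the scores $S_t(x)=P(Y_t=1\mid X=x)$ of an uplift model. Their four intervals, the *uplift bounds*, have the common length

$$\mathrm{Span}=\mathbb E[\min\{S_0(X),S_1(X),1-S_0(X),1-S_1(X)\}].\tag{1}$$

They prove that the span vanishes when the conditional entropy $H(Y_0,Y_1\mid X)$ does. On real data they find a small gain over the Fréchet bounds, which ignore the features, and they suggest collecting better features.

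We ask how much better features can achieve, even in the most favorable population. For a single outcome, Borell's theorem shows that a threshold rule is the easiest to predict from noisy Gaussian measurements. The span behaves differently. It is small as soon as *one* of the two outcomes is predictable for each customer, and which one may change from customer to customer. We show that two threshold rules make the best use of this freedom when outcomes are rare and the reliability is at most $1/2$. At high reliability, the best rate is attained by populations that cycle through the four categories along a single latent direction.

We obtain the following results:

- A lower bound on the span at every reliability. For $\rho\le1/2$ it implies $\mathrm{Span}\ge\alpha\delta+\beta\gamma$ (Theorem 1).
- The exact minimum span for rare outcomes, with a transition at $\rho=1/2$ (Theorem 2).
- The minimum span for all outcome rates, up to factors independent of $\rho$, and a construction attaining it (Theorem 3).
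- The same minimum when the features are a random subset of many weak binary causes (Theorem 4).

Section 2 reviews earlier work and Section 3 describes the model. Sections 4 and 5 contain the main results, and Section 6 treats binary causes. Section 7 evaluates the bounds at the churn rates of Verhelst et al. Section 8 discusses limitations.

## 2 Related work

Bounds on counterfactual probabilities were derived by Tian and Pearl (2000) and refined with covariates by Mueller et al. (2022). Kallus (2022) showed that the intervals behind (1) are the exact identified sets. A lower bound on the span therefore applies to every method that is valid without structural assumptions. Kallus also showed that the span is zero exactly when, for almost every $x$, one of the two outcomes is deterministic. Ji et al. (2023) develop inference on such bounds with misspecified models, and Deja (2026) bounds the width lost by stratification in terms of mutual information. These works take the joint law of features and outcomes as given, whereas we minimize over it.

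The closest mathematical results concern one outcome. They are the Gaussian noise inequality of Borell (1985), the "Majority is most predictable" theorem of Mossel (2010), and the "It Ain't Over Till It's Over" theorem of Mossel et al. (2010), sharpened by Eldan et al. (2022). The last states that a function with small influences usually remains undecided after a random fraction of its inputs is revealed. The span measures how far two functions remain undecided simultaneously.

Theorem 1 follows quickly from Borell's inequality, but it does not give the right decay. For balanced outcomes it yields the exponent $0.227$, while the true exponent is $0.0646$. To our knowledge, Theorems 2 and 3 are new.

We borrow several ideas. The Lipschitz property of probit scores is due to Bakry and Ledoux (1996), and the random arcs of Section 5 are those of Maurey and Pisier (Pisier, 1986). Heilman et al. (2016) improved flat Gaussian partitions by modifying them far from the origin, as we do in Theorem 2. Topology also enters Gaussian isoperimetry in the waist theorem of Gromov (2003), which we do not use.

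## 3 Notation

Table 1 lists the main symbols. We always assume $0<\rho<1$ and $0<S_0,S_1<1$.

*Table 1: Notation.*

| Symbol | Meaning |
|---|---|
| $S_0=\beta+\delta,\ S_1=\gamma+\delta$ | The margins $P(Y_0=1)$ and $P(Y_1=1)$ |
| $\alpha(x),\dots,\delta(x),S_t(x)$ | The same probabilities given $X=x$ |
| $\Phi,\varphi$ | Standard normal distribution function and density |
| $N$ | A standard normal variable, independent of all others |
| $q,\ \sigma$ | $1-\rho$ and $\sqrt{q/\rho}$ |

**Definition 1 (Model of reliability $\rho$).** The *causes* form a standard Gaussian vector $Z\in\mathbb R^d$. The outcomes $(Y_0,Y_1)$ have an arbitrary conditional law given $Z$. The *features* are
$$X=\sqrt\rho\,Z+\sqrt q\,Z',$$
where $Z'$ is standard Gaussian and independent of $(Z,Y_0,Y_1)$. We write $M_\rho(S_0,S_1)$ for the infimum of the span over all dimensions and all such models with margins $S_0,S_1$.

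Thus $X$ is standard Gaussian, and $Z$ given $X=x$ has law $\mathcal N(\sqrt\rho\,x,qI)$.

The minimum in (1) is concave in the scores, so replacing $X$ by a randomized function of $X$ cannot decrease the span. Hence $M_\rho$ is nonincreasing in $\rho$, and our lower bounds cover discretized or otherwise transformed features. They also cover any jointly Gaussian measurement of $Z$ whose canonical correlations with $Z$ are at most $\sqrt\rho$. Indeed, a standardized measurement with cross-covariance $B$ can be generated as $BX/\sqrt\rho$ plus independent noise of covariance $I-BB^\top/\rho$.

For standard normal variables $N_1,N_2$ with correlation $1-2\rho$, define the Gaussian copula
$$\Gamma_\rho(p,p')=P\big(N_1\le\Phi^{-1}(p),\ N_2\le\Phi^{-1}(p')\big).$$

We use two classical inequalities.

*Gaussian isoperimetry* (Sudakov and Tsirelson, 1974; Borell, 1975). If $P(X\in A)\ge\Phi(u)$, then $P(\mathrm{dist}(X,A)<r)\ge\Phi(u+r)$ for all $r>0$.

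*Borell's inequality* (Borell, 1985; see Mossel and Neeman, 2015). If $f,g:\mathbb R^d\to[0,1]$ have Gaussian means $p,p'$, then
$$\mathbb E[f(Z)g(X)]\ge P\big(Z_1\le\Phi^{-1}(p),\ X_1\ge-\Phi^{-1}(p')\big).\tag{2}$$
This is the usual upper bound applied to $f$ and $1-g$.

## 4 Lower bounds on the span

Since $\min\{\beta+\delta,\gamma+\delta,\alpha+\gamma,\alpha+\beta\}=\min\{\alpha,\delta\}+\min\{\beta,\gamma\}$, we have

$$\mathrm{Span}=\mathbb E[\min\{\alpha(X),\delta(X)\}]+\mathbb E[\min\{\beta(X),\gamma(X)\}].\tag{3}$$

The span is thus the sum of two Bayes errors. We first bound them separately.

**Lemma 1.** *Let $E,F$ be events determined by $(Z,Y_0,Y_1)$, with probabilities $p,p'$. Then*
$$\mathbb E[\min\{P(E\mid X),P(F\mid X)\}]\ge\Gamma_\rho(p,p'),$$
*with equality for $E^*=\{Z_1\le\Phi^{-1}(p)\}$ and $F^*=\{Z_1\ge-\Phi^{-1}(p')\}$.*

*Proof.* Let $A=\{x:P(E\mid x)\le P(F\mid x)\}$, and choose $k$ with $P(X_1\ge k)=P(X\in A)$. Applying (2) twice gives
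$$P(E,X\in A)+P(F,X\notin A)\ge P(E^*,X_1\ge k)+P(F^*,X_1<k).$$
The left side is the expected minimum for $E,F$. The right side is at least the expected minimum for $E^*,F^*$. Finally,
$$\min\{P(E^*\mid X),P(F^*\mid X)\}=P\big(\sqrt qN+\sqrt\rho X_1\le\Phi^{-1}(p),\ \sqrt qN-\sqrt\rho X_1\le\Phi^{-1}(p')\mid X\big).$$
The two normal variables in this event have correlation $q-\rho=1-2\rho$. ∎

**Theorem 1.** *Every model of reliability $\rho$ satisfies*
$$\mathrm{Span}\ge\Gamma_\rho(\alpha,\delta)+\Gamma_\rho(\beta,\gamma).$$
*If one of $\alpha,\beta,\gamma,\delta$ is zero, some model with these four probabilities attains equality. If $\rho\le1/2$, then $\mathrm{Span}\ge\alpha\delta+\beta\gamma$.*

*Proof.* Apply Lemma 1 to (3). If, for instance, $\delta=0$, place the persuadable and do-not-disturb customers in opposite tails of $Z_1$, and the sure things between them. This gives equality. For the last claim, note that $\Gamma_{1/2}(p,p')=pp'$ and that lowering the reliability cannot decrease the span. ∎

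### 4.1 The smallest span for rare outcomes

The bound in Theorem 1 involves unobservable probabilities. We now minimize it at fixed margins. For $p,p'>0$ with $p+p'<1$, write
$$\Phi^{-1}(p)=m-v,\qquad\Phi^{-1}(p')=-m-v,\qquad v>0.$$
Conditioning on one normal variable gives
$$\partial_p\Gamma_\rho=\Phi\left(\frac{\Phi^{-1}(p')-(1-2\rho)\Phi^{-1}(p)}{2\sqrt{\rho q}}\right)=\Phi(-\sigma m-v/\sigma),\tag{4}$$
and by symmetry $\partial_{p'}\Gamma_\rho=\Phi(\sigma m-v/\sigma)$. Therefore
$$(\partial_p+\partial_{p'})\Gamma_\rho=1-K_\sigma(m,v),\qquad K_\sigma(m,v)=\Phi(\sigma m+v/\sigma)-\Phi(\sigma m-v/\sigma).\tag{5}$$
The function $K_\sigma$ is even in $m$ and increasing in $v$, and $K_1(m,v)=1-p-p'$.

**Lemma 2.** *Let $\sigma\ge1$, $m_1\ge|m_2|$ and $v_1,v_2>0$. If $K_1(m_1,v_1)\le K_1(m_2,v_2)$, then $K_\sigma(m_1,v_1)\le K_\sigma(m_2,v_2)$.*

*Proof.* With $b=2\varphi(\sigma m)e^{-v^2/(2\sigma^2)}>0$, we have
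$$\partial_mK_\sigma=-b\,\sigma\sinh(mv),\qquad\partial_vK_\sigma=b\,\sigma^{-1}\cosh(mv).$$
Define $v(m)$ by $K_1(m,v(m))=K_1(m_2,v_2)$. The case $\sigma=1$ gives $v'(m)=\tanh(mv(m))$. For $m\ge0$, it follows that
$$\frac{d}{dm}K_\sigma(m,v(m))=b\,(\sigma^{-1}-\sigma)\sinh(mv(m))\le0.$$
The claim follows because $v(|m_2|)=v_2$ and $v_1\le v(m_1)$. ∎

**Theorem 2.** *Suppose that $S_0+S_1\le1/2$. If $\rho\le1/2$, then*
$$M_\rho(S_0,S_1)=\Gamma_\rho(S_0,S_1),$$
*and the minimum is attained when $Y_0$ and $Y_1$ indicate opposite tails of one cause. For every $\rho>1/2$, we have $M_\rho(S_0,S_1)<\Gamma_\rho(S_0,S_1)$.*

*Proof.* Opposite tails have $\delta=0$ and span $\Gamma_\rho(S_0,S_1)$.

Let $\rho\le1/2$, so that $\sigma\ge1$, and consider any model with the given margins. Put
$$\alpha_0=\alpha-\delta=1-S_0-S_1\ge\tfrac12\ge\beta+\gamma.$$
For $0<u<\delta$, let $(m_1,v_1)$ be the parameters of the pair $(\alpha_0+u,u)$, and $(m_2,v_2)$ those of $(\beta+u,\gamma+u)$. Both entries of the second pair lie in $[u,\alpha_0+u]$, so $m_1\ge|m_2|$. Moreover,
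$$K_1(m_1,v_1)=1-\alpha_0-2u\le1-\beta-\gamma-2u=K_1(m_2,v_2).$$
Lemma 2 and (5) give
$$\frac d{du}\Gamma_\rho(\alpha_0+u,u)\ge\frac d{du}\Gamma_\rho(\beta+u,\gamma+u).$$
Integrating over $(0,\delta)$ yields $\Gamma_\rho(\alpha,\delta)\ge\Gamma_\rho(S_0,S_1)-\Gamma_\rho(\beta,\gamma)$. With Theorem 1, this proves the first part.

Now let $\rho>1/2$. For small $\delta>0$, put $U=\Phi(Z_1)$ and
$$Y_0=\mathbf 1\{U<S_0-\delta\ \text{ or }\ U>1-\delta\},\qquad Y_1=\mathbf 1\{U>1-S_1\}.$$
The margins are $S_0,S_1$. The do-not-disturb customers lie in $\{U>1-S_1\}$, and the sure things lie in its complement. By (3) and the equality case of Lemma 1,
$$\mathrm{Span}\le\Gamma_\rho(S_0-\delta,S_1)+\Gamma_\rho(\delta,1-S_1).$$
By (4), the first term is $\Gamma_\rho(S_0,S_1)-c\delta+o(\delta)$ with $c>0$. Since $1-2\rho<0$, the derivative (4) tends to zero as $p\to0$, so the second term is $o(\delta)$. The span is therefore below $\Gamma_\rho(S_0,S_1)$ for small $\delta$. ∎

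The formula runs from the Fréchet span $\min\{S_0,S_1\}$, as $\rho\to0$, to the product $S_0S_1$ at $\rho=1/2$.

Some restriction on the margins is needed. At $\rho=1/2$, the outcomes $\mathbf 1\{Z_1>0\}$ and $\mathbf 1\{Z_2>0\}$ have independent uniform scores. Their span is $1/6$, which is below $\Gamma_{1/2}(1/2,1/2)=1/4$.

## 5 Rate of collapse of the bounds

When the noise is small, an outcome is uncertain only near the boundary where it changes value. A small span requires the boundaries of $Y_0$ and $Y_1$ to stay far apart. We first describe this requirement on the line.

**Definition 2 (Spiral).** A *spiral* is a pair of step functions $y_0,y_1:\mathbb R\to\{0,1\}$ with a locally finite set of jumps, called *cuts*. Exactly one function jumps at each cut, and the two take turns. The *margins* are $\mathbb E[y_t(N)]$. The *width* is the infimum of the distances between cuts. We write $w=w(S_0,S_1)$ for the supremum of the widths of spirals with margins $S_0,S_1$.

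A spiral visits the four categories in cyclic order. In this section, $c$ and $C$ denote positive constants that depend only on $S_0,S_1$ and may change from line to line.

**Lemma 3.** *We have $0<w<\infty$, and the supremum is attained. For small enough $\epsilon$, a spiral with margins within $\epsilon$ of $S_0,S_1$ has width at most $w+C\epsilon$.*

*Proof.* Let $y_0$ indicate a half-line of probability $S_0$. Let $y_1$ indicate a bounded open interval of probability $S_1$ containing the endpoint of that half-line. This spiral shows that $w>0$.

Choose $R$ with $4\Phi(-R)<\min\{S_0,S_1,1-S_0,1-S_1\}$. For small $\epsilon$, each function of a spiral as in the statement has a cut in $[-R,R]$. Otherwise its mean would be within $2\Phi(-R)$ of $0$ or $1$. In particular, $w\le2R$.

Along a maximizing sequence, the cuts are eventually $w/2$ apart. A subsequence therefore converges on bounded intervals, and its limit is a spiral of width $w$ with the same margins.

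Finally, consider a spiral of width $w'\ge w$ with margins within $\epsilon$. We can correct each margin by moving one cut in $[-R,R]$ by at most $\epsilon/\varphi(R+1)$. For small $\epsilon$ the order of the cuts is preserved, so $w\ge w'-2\epsilon/\varphi(R+1)$. ∎

**Lemma 4** (Bakry and Ledoux, 1996). *The probit scores $a_t(x)=\sigma\Phi^{-1}(S_t(x))$ are $1$-Lipschitz.*

*Proof.* View $z\mapsto P(Y_t=1\mid Z=z)$ as a randomized test of $\mathcal N(\sqrt\rho\,x,qI)$ against $\mathcal N(\sqrt\rho\,y,qI)$. Its size is $S_t(x)$ and its power is $S_t(y)$. The Neyman–Pearson lemma gives $\Phi^{-1}(S_t(y))\le\Phi^{-1}(S_t(x))+|x-y|/\sigma$. ∎

**Theorem 3.** *For all $S_0,S_1\in(0,1)$ there are constants $c,C>0$ such that, for every $\rho\in(0,1)$ and $q=1-\rho$,*
$$c\,q^{3/2}e^{-w^2/(8q)}\le M_\rho(S_0,S_1)\le C\,q^{3/2}e^{-w^2/(8q)}.$$
*The upper bound is achieved with one cause, by taking $Y_t=y_t(Z)$ for a spiral of width $w$.*

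*Proof.* Since $M_\rho$ is monotone and at most $1/2$, it suffices to treat small $q$.

**Upper bound.** Take the stated model and put $\mu=\sqrt\rho X$. Let $\Delta_t$ be the distance from $\mu$ to the nearest cut of $y_t$, and let $\Delta=\max\{\Delta_0,\Delta_1\}$. Then $\min\{S_t(X),1-S_t(X)\}\le2\Phi(-\Delta_t/\sqrt q)$.

If $\Delta\le w/2+v$, two consecutive cuts lie within $w/2+v$ of $\mu$. This forces $v\ge0$ and places $\mu$ within $v$ of their midpoint. The midpoints are at least $w$ apart, so $P(\Delta\le w/2+v)\le Cv$. Hence
$$\mathrm{Span}\le2\,\mathbb E[\Phi(-\Delta/\sqrt q)]\le\frac C{\sqrt q}\int_0^\infty v\,\varphi\Big(\frac{w/2+v}{\sqrt q}\Big)dv\le Cq^{3/2}e^{-w^2/(8q)}.$$

**Lower bound.** Fix $\Lambda\ge0$, and suppose that a model in some dimension satisfies
$$\mathrm{Span}\le q^{3/2}e^{-w^2/(8q)-\Lambda}.\tag{6}$$
We take $q$ small in terms of $S_0,S_1,\Lambda$ only. We will show that $\Lambda\le C$, which proves the lower bound.

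The idea is that the pair of probit scores almost always avoids a square around the origin. We record how far it has turned around the square, and build a spiral from that quantity.

Put $D(x)=\max\{|a_0(x)|,|a_1(x)|\}$. This function is $1$-Lipschitz, and
$$\mathrm{Span}=\mathbb E[\Phi(-D(X)/\sigma)]\ge\Phi(-\lambda/\sigma)\,P(D(X)\le\lambda)\qquad(\lambda>0).\tag{7}$$
Set $h=0.4w$ and $s=0.3w$.

*Step 1: most arcs avoid the square.* By (6) and (7), $P(D(X)\le0.45w)\le e^{-c/q}$. Let $X'$ be an independent copy of $X$, and put $X_\theta=X'\cos\theta+X\sin\theta$ for $0\le\theta\le\pi/2$. For each $\theta$, the position $X_\theta$ and the velocity $\dot X_\theta$ are independent standard Gaussian vectors.

The function $F=\max\{0,0.45w-D\}$ is $1$-Lipschitz, and its gradient vanishes almost everywhere on $\{F=0\}$. Therefore
$$\mathbb E\big[\max_\theta F(X_\theta)\big]\le\mathbb E[F(X')]+\int_0^{\pi/2}\mathbb E\big|\nabla F(X_\theta)\cdot\dot X_\theta\big|\,d\theta\le C\,P(D(X)\le0.45w).$$
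If $D<h$ somewhere on the arc, the maximum exceeds $0.05w$. By Markov's inequality and Fubini's theorem, there is a point $x'$ such that the closed set
$$G=\{x:\ D(x'\cos\theta+x\sin\theta)\ge h\text{ for all }\theta\in[0,\pi/2]\}$$
satisfies $P(X\notin G)\le e^{-c/q}$.

*Step 2: a winding coordinate.* Let $\kappa=(\kappa_0,\kappa_1)$ parametrize the boundary of $[-h,h]^2$ periodically by arc length, counterclockwise from $\kappa(0)=(h,0)$. It maps each interval $I_j=[(2j-1)h,(2j+1)h]$, $j\in\mathbb Z$, onto a side. The images of $I_{j-1}$ and $I_{j+1}$ are opposite sides.

For $x\in G$, evaluate $(a_0,a_1)$ along the arc from $x'$ to $x$, and clip both coordinates to $[-h,h]$. The resulting path lies on the boundary of the square. It can be written $\kappa(\ell_x(\theta))$ with $\ell_x$ continuous and $\ell_x(0)$ independent of $x$. Put $\ell(x)=\ell_x(\pi/2)$, which is a continuous function on $G$. We claim:

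> $(*)$ If $x,y\in G$ and $|x-y|<2h$, the closed interval between $\ell(x)$ and $\ell(y)$ contains no $I_j$.

The two arcs stay less than $2h$ apart, so by Lemma 4 their clipped images are never on opposite sides. Suppose that the interval between $\ell_x(\theta)$ and $\ell_y(\theta)$ contains some $I_j$, and take the first such $\theta$, which is positive. By continuity, no $I_k$ lies in the interior of this interval. Its endpoints therefore belong to $I_{j-1}$ and $I_{j+1}$. These are opposite sides, a contradiction that proves $(*)$.

Define
$$A_j=G\cap\{\ell\le2hj+s\},\qquad B_j=G\cap\{\ell\ge2h(j+1)-s\}.$$
We need two consequences of $(*)$. A quarter turn of the square permutes the functions $\pm a_0,\pm a_1$, so it suffices to check them for $j=0$.

**(a)** *For $|v|\le s$, the sets $G\cap\{\ell\le2hj+v\}$ and $G\setminus A_j$ are at distance at least $s-v$.*

Take $x$ in the first set and $y$ in the second. Since $s-v<2h$, we may assume $|x-y|<2h$. By $(*)$, both $\ell(x)$ and $\ell(y)$ lie in $(-3h,3h)$. On this range, $\ell$ and $a_1$ agree after clipping to $[-h,h]$. Hence $|x-y|\ge a_1(y)-a_1(x)\ge s-v$.

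**(b)** *If $x$ is at distance less than $r<h$ from both $A_j$ and $B_j$, then $D(x)\le s+r$.*

Choose $y\in A_0$ and $y'\in B_0$ within $r$ of $x$. By $(*)$, we have $\ell(y)\in(-h,s]$ and $\ell(y')\in[2h-s,3h)$. Thus
$$a_0(y)\ge h,\quad a_1(y)\le s,\qquad a_0(y')\le s,\quad a_1(y')\ge h.$$
By Lemma 4, both $a_0(x)$ and $a_1(x)$ lie between $h-r>0$ and $s+r$.

*Step 3: a spiral with nearly the right margins.* Set $\ell=0$ outside $G$, and let
$$W=\ell(X)+\sigma N,\qquad z_j=\Phi^{-1}\big(P(W<2hj)\big).$$
The $z_j$ are finite, strictly increasing and unbounded in both directions. On $(z_j,z_{j+1})$, let $y_t$ be $1$ if $\kappa_t$ is positive on $(2hj,2h(j+1))$, and $0$ otherwise. This defines a spiral with margins $P(\kappa_t(W)>0)$.

If $X\in G$ and $|\sigma N|<h$, then $\kappa_t(W)$ has the sign of $a_t(X)\pm\sigma N$, where the choice of $\pm$ depends only on $X$ and $t$. Since $P(a_t(X)\pm\sigma N>0\mid X)=S_t(X)$, the margins are within $e^{-c/q}$ of $S_0,S_1$.

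*Step 4: its cuts are far apart.* Consider consecutive cuts with $|z_j|,|z_{j+1}|\le q^{-1/4}$. Define $u\in[-\infty,\infty]$ by $\Phi(-u)=P(X\in G\setminus A_j)$. By (a) and isoperimetry,
$$P(X\in G,\ \ell(X)\le2hj+v)\le\Phi(u-s+v)\qquad(|v|\le s).$$
Take $v=-\sigma N$ and average. Since $1+\sigma^2=1/\rho$,
$$\Phi(z_j)\le\Phi\big(\sqrt\rho\,(u-s)\big)+e^{-c/q}.$$
We also have $P(X\in A_j)\ge\Phi(u)-e^{-c/q}$. On $|z|\le3q^{-1/4}$ the density $\varphi(z)$ exceeds $e^{-5/\sqrt q}$, so each error $e^{-c/q}$ shifts a quantile by less than $q/4$. This gives the first of the following inequalities, and the second follows by reversing the orientation:
$$P(X\in A_j)\ge\Phi\Big(\frac{z_j}{\sqrt\rho}+s-q\Big),\qquad P(X\in B_j)\ge\Phi\Big(-\frac{z_{j+1}}{\sqrt\rho}+s-q\Big).$$
For $s<\lambda<s+h$, enlarge both sets by $r=\lambda-s$. Isoperimetry and (b) yield
$$P(D(X)\le\lambda)\ge\Phi\Big(\frac{z_j}{\sqrt\rho}+\lambda-q\Big)-\Phi\Big(\frac{z_{j+1}}{\sqrt\rho}-\lambda+q\Big).\tag{8}$$

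Suppose that $z_{j+1}-z_j\le1.2w$. Put $g=\max\{z_{j+1}-z_j,\,0.7w\}$ and $\lambda=g/(2\sqrt\rho)+2q$, which is in the allowed range. The right side of (8) is the normal probability of an interval of length at least $2q$, centered at $(z_j+z_{j+1})/(2\sqrt\rho)$. It is therefore at least $cq\,e^{-Cz_j^2}$. The normal tail estimate gives $\Phi(-\lambda/\sigma)\ge c\sqrt q\,e^{-g^2/(8q)}$. Comparing (7) with (6), we obtain
$$g^2\ge w^2+8q\Lambda-Cq(1+z_j^2).$$
Since $qz_j^2\le\sqrt q$, this forces $g>0.7w$, so $g=z_{j+1}-z_j$. Dividing $g^2-w^2$ by $g+w\in[w,2.2w]$ gives
$$z_{j+1}-z_j\ge w+3q\Lambda/w-Cq(1+z_j^2).\tag{9}$$
For small $q$, gaps larger than $1.2w$ satisfy (9) as well.

*Step 5: comparison with the widest spiral.* Delete the cuts outside $[-q^{-1/4},q^{-1/4}]$, keeping the values of $y_0,y_1$ inside. The margins change by at most $2\Phi(-q^{-1/4})\le q$.

Next move each remaining cut from $z$ to $z+C_1q(z+z^3)$. The gap after $z_j$ grows by
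$$C_1q\int_{z_j}^{z_{j+1}}(1+3z^2)\,dz\ge c\,C_1q(1+z_j^2).$$
For a large constant $C_1$, independent of $\Lambda$, this cancels the negative term in (9). The cuts are at least $0.7w$ apart and move away from zero, so the margins change by at most
$$C_1q\sum_j(|z_j|+|z_j|^3)\varphi(z_j)\le Cq.$$
We have built a spiral of width at least $w+3q\Lambda/w$, with margins within $Cq$ of $S_0,S_1$. Lemma 3 gives $\Lambda\le C$. ∎

### 5.1 Balanced outcomes

**Corollary 1.** *For $S_0=S_1=1/2$, the constant $w$ is the solution of*
$$\Phi(w/2)+\Phi(3w/2)=3/2.$$
*Thus $w\approx0.719$, and the exponent in Theorem 3 is $w^2/8\approx0.0646$.*

*Proof.* Consider a spiral of width $v$ with these margins. After a reflection, a cut $z$ nearest to the origin is nonnegative. One of the two functions is constant on the two intervals adjacent to $z$, so their union has probability at most $1/2$.

If $z\le v/2$, this union covers $(z-v,z+v)$, whose probability is at least that of $(-v/2,3v/2)$. If $z>v/2$, it covers $(-v/2,3v/2)$ itself. In both cases $\Phi(v/2)+\Phi(3v/2)\le3/2$.

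Conversely, when equality holds, the indicators of $(-v/2,3v/2)$ and $(-3v/2,v/2)$ form a spiral of width $v$ with margins $1/2$. ∎

At $\alpha=\beta=\gamma=\delta=1/4$, the lower bound of Theorem 1 has exponent $\Phi^{-1}(3/4)^2/2\approx0.227$. The two Bayes errors in (3) therefore cannot both be close to their separate minima.

Conditional entropy decays far more slowly than the smallest span. By Lemma 1,
$$H(Y_0,Y_1\mid X)\ge2\log2\cdot\mathbb E[\min\{S_0(X),1-S_0(X)\}]\ge2\log2\cdot\Gamma_\rho(S_0,1-S_0)\ge c\sqrt q.$$

## 6 Extension to randomly recorded causes

Now let the causes be independent fair signs $\varepsilon_1,\dots,\varepsilon_n$. Each is recorded when an independent Bernoulli$(\rho)$ variable $\xi_i$ equals one. The features are $\xi\varepsilon=(\xi_i\varepsilon_i)_i$, so (1) is the span averaged over the recorded set. Write
$$f_t(\varepsilon)=P(Y_t=1\mid\varepsilon)=\sum_B\hat f_t(B)\prod_{i\in B}\varepsilon_i.$$
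The scores are the values $f_t(\xi\varepsilon)$ of these multilinear polynomials. The *influence* of cause $i$ on $f_t$ is $\sum_{B\ni i}\hat f_t(B)^2$.

**Theorem 4.** *Fix $\rho,S_0,S_1$. As $\tau\to0$, the infimum of the span over all $n$ and all such models with influences at most $\tau$ tends to $M_\rho(S_0,S_1)$.*

*Proof.* We follow the transfer argument of Mossel et al. (2010). Their Theorem 2.1 concerns a multilinear polynomial of degree $k$, variance one and influences at most $\tau$. Its inputs are independent and standardized, with third absolute moments at most $b$. Replacing the inputs by Gaussians changes its distribution function uniformly by $O(kb^{1/3}\tau^{1/(8k)})$.

Consequently, for fixed $k,b$ and variance at most one, expectations of $1$-Lipschitz functions of the polynomial change by $o(1)$ as $\tau\to0$. This is immediate if the variance is at most $\sqrt\tau$. Otherwise, normalize and bound the tails by Chebyshev's inequality.

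Below, $o(1)$ refers to letting $\tau\to0$ and then $k\to\infty$. Put
$$Q_t(z)=\sum_{|B|\le k}(1-k^{-1/2})^{|B|}\hat f_t(B)\prod_{i\in B}z_i.$$
Orthogonality gives
$$\mathbb E[(Q_t(\xi\varepsilon)-f_t(\xi\varepsilon))^2]\le\rho^k+k^{-1}\max_jj^2\rho^j=o(1).$$
Without the truncation, $Q_t(\varepsilon)$ would be an average of values of $f_t$. The truncation has $L^2$ error at most $e^{-\sqrt k}$. By invariance, the expected distance from $Q_t(Z)$ to $[0,1]$ is therefore $o(1)$ for Gaussian $Z$.

Clip $Q_t(Z)$ to $[0,1]$, and mix it with weight $o(1)$ with the constant $0$ or $1$ to restore the mean $S_t$. Taking the result as $P(Y_t=1\mid Z)$ defines a Gaussian model. Its scores are within $o(1)$ of $Q_t(\sqrt\rho X)$ in $L^1$. Now use
$$\min\{s_0,s_1,1-s_0,1-s_1\}=\tfrac12\big(1-|s_0-s_1|-|s_0+s_1-1|\big).$$
Apply invariance to $(Q_0\pm Q_1)(\sqrt\rho\,\cdot)$ with inputs $\xi_i\varepsilon_i/\sqrt\rho$. The spans of the two models differ by $o(1)$, which proves the lower bound.

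Conversely, take a Gaussian model and approximate each $P(Y_t=1\mid Z)$ in $L^1$ by a Lipschitz function with values in $[0,1]$. Replace each coordinate of $Z$ by a normalized sum of $m$ signs. The influences are $O(1/m)$. Given $\xi$, the recorded and unrecorded parts of each sum are independent. Their laws converge, in probability, to $\mathcal N(0,\rho)$ and $\mathcal N(0,q)$. The margins and the span therefore converge. Mixing with constants corrects the margins without increasing the influences. ∎

## 7 Illustration with churn rates

Verhelst et al. report churn rates of $4.85\%$ in the control group and $4.03\%$ in the target group. Table 2 treats these as the margins $S_0,S_1$. The last two entries are exact minima, by Theorems 1 and 2 respectively.

*Table 2: Smallest possible span at the reported churn rates.*

| Features | Population | Smallest span |
|---|---|---|
| None (Fréchet bounds) | Any | $S_1=4.03\%$ |
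| Reliability at most $1/2$ | No do-not-disturb customers | $(1-S_0)S_1\approx3.83\%$ |
| Reliability at most $1/2$ | Most favorable | $S_0S_1\approx0.20\%$ |

We do not know the reliability of their features, so the table is an illustration only. It shows that a small gain over the Fréchet bounds is compatible with good features and a perfect uplift model. If the action never causes churn, features that explain half the variance of every cause remove less than one twentieth of the Fréchet span. In any population with these margins, the span at $\rho\le1/2$ is at least $\alpha\delta\ge0.91\,\delta$. A large gain therefore requires lost causes to be a small share of the churners.

## 8 Conclusion

We have determined how narrow the uplift bounds can be for a given quality of features. For rare outcomes, the minimum span equals a Gaussian copula exactly up to reliability $1/2$. For all outcome rates, it has order $q^{3/2}e^{-w^2/(8q)}$, and no model in any dimension improves on the best spiral by more than a constant factor.

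Outside the range of Theorem 2, we know the minimum only up to factors that depend on the margins. The lower bounds also need a noise model, since features that reveal an outcome exactly give zero span. Finally, the model describes the population and is not used in computing the bounds. An analyst who assumes it could try to narrow them further by deconvolution.

It remains open whether the minimum is attained exactly in dimension one when $\rho$ is close to one, and what replaces spirals when there are three or more treatments.
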